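# A Random-Insertion Proof of Exactness for Tree Levels-Structure Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tree Levels-Structure Value (TLSV) algorithm of Koh (2026) attributes a tree ensemble prediction to features arranged in a hierarchy. Its main guarantee is that it returns Winter's levels-structure value of the path-dependent tree game. In this paper, I give a short, self-contained proof of that guarantee in exact arithmetic, without assuming that TreeSHAP is correct. The proof reads the TreeSHAP weight update as the insertion of one feature into a random ordering. Counting gaps then verifies the update and its inverse, and two short inductions finish the argument. No polynomial representation, integral, or binomial identity is used. The proof covers repeated splits, undetermined branches, and arbitrary finite hierarchies. It also covers zero covers, provided that the one resulting division $0/0$ is assigned any finite value. For predetermined budgets and independent draws, the same induction yields the guarantees for the Monte Carlo and hybrid algorithms.

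**Keywords** Levels-Structure Value · Tree Ensemble Models · TreeSHAP · Random Orderings · Algorithm Correctness

## 1 Introduction

Game-theoretic attribution credits a feature with the average change in a model's output when that feature is revealed. The Shapley value averages over all orders of revelation (Shapley, 1953). The Owen value keeps prescribed groups together (Owen, 1977), and the levels-structure value does so at every level of a hierarchy (Winter, 1989). For tree ensembles, TreeSHAP computes Shapley values by carrying an array of weights down each tree and updating it with two routines, EXTEND and UNWIND (Lundberg et al., 2018, 2020).

Koh (2026) places a context-conditioned version of TreeSHAP inside a recursion over the hierarchy. Proposition 2 of that paper states that the resulting algorithm is exact. Most of the difficulty lies in the inner solver. One must explain why its weight updates produce Shapley values, and why a feature can be removed from the middle of a path.

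In this paper, I prove the proposition directly from the definitions, in exact arithmetic and with the $0/0$ convention of Section 3.3. The idea is to shuffle the features on the current path together with one marker. The $k$th stored weight is then the expected path weight on the event that $k$ features precede the marker. EXTEND inserts a new feature into a random gap. At a leaf, the feature being explained serves as the marker, so the weights already sum to the expectation that its Shapley value requires.

Section 2 discusses earlier arguments, and Section 3 states the algorithms and their guarantees. Section 4 gives an example and compares the proofs, and Section 5 concludes. Complete proofs follow in Sections S1 and S2.

## 2 Related Work

For Shapley values without a hierarchy, the usual argument expands the tree game into one product game per leaf and evaluates each in closed form. Yang (2021) obtains a factorial-weighted sum over subsets of the path features and describes the TreeSHAP array in those terms. Yu et al. (2022) encode the sum in a polynomial. Li et al. (2026), Mohammadi et al. (2026), and Wettenstein et al. (2026) use integrals of the kind introduced by Owen (1972). Laberge and Pequignot (2022) prove correctness of interventional TreeSHAP, which concerns a different game.

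The shortest derivation of the leaf formula that I know is that of Guha (2026, Section 3.1). It observes that only the relative order of the path features matters, and I use this observation too. Guha then evaluates the formula by a different algorithm, so that argument does not address EXTEND and UNWIND. The path products used below are standard in this literature. Building a random permutation by successive insertion is classical, and the number of items before the marker evolves as in a Pólya urn. I have not seen this construction used to verify the TreeSHAP routines.

For hierarchies, Koh (2026) combines exactness of the inner path recursion with a representation of Winter's value by multisets of contexts and weights. My comparison is with the proof outline in that paper's main text, since its supplement was not available to me. My hierarchy step is the same conditioning idea in inductive form. The simplification lies mainly in the inner solver.

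## 3 Methods

### 3.1 Tree-Aware Cooperative Game

Fix a finite feature set $N$, an observation $x$, and a finite ensemble of finite decision trees. A childless node $t$ has a value $\mu_t$. Every other node has a split feature $j(t)$ and a weight $\omega_{a|t}\ge0$ for each child $a$. It may also have an *observed child* $h(t)$, selected by $x$. For $S\subseteq N$, put

$$
g_t(S)=\begin{cases}
\mu_t, & t\text{ is childless},\\
g_{h(t)}(S), & h(t)\text{ is defined and }j(t)\in S,\\
\sum_{a\in\mathrm{ch}(t)}\omega_{a|t}\,g_a(S), & \text{otherwise}.
\end{cases}\tag{1}
$$

The game $v(S)$ is the sum of $g_t(S)$ over the roots of the trees. Conventions (a) and (b) of Koh (2026) specify $h(t)$ and $\omega_{a|t}$ in terms of thresholds, missing values, and covers. I allow any choice that does not depend on $S$, so those conventions are included.

### 3.2 Hierarchy and Levels-Structure Value

A hierarchy $\mathcal H$ is a finite rooted tree whose leaves are the features. Let $A(u)$ be the set of features at or below node $u$, and write $A(T)=\bigcup_{u\in T}A(u)$ for a set of nodes $T$. A node is a *feature parent* if all its children are features. A feature leaf counts as a feature parent containing only itself.

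Order the children of every node uniformly and independently, and read off the leaves. Each permutation of $N$ that keeps every $A(u)$ contiguous arises from exactly one choice of child orders. The result is therefore uniform on these permutations. Let $B_i$ be the set of features preceding $i$, and write $\Delta_iv(S)=v(S\cup\{i\})-v(S)$.

**Definition 1 (Levels-structure value).** $\Psi_i^{\mathcal H}(v)=\mathbb E\,\Delta_iv(B_i)$.

The Shapley value of a game on a set $G$ is the same expectation under a uniform ordering of $G$. It is linear in the game.

### 3.3 Path Objects

A path object $P$ consists of a set $D$ of $m$ features, a pair $(z_j,o_j)$ for each $j\in D$, and an array $W_0,\dots,W_m$. The empty path has $m=0$ and $W_0=1$. The two routines are those of TreeSHAP, as printed in Mitchell et al. (2022, Algorithm 1), with indices starting at zero.

EXTEND$(P,j,z,o)$ adds a feature $j\notin D$ with pair $(z,o)$. It replaces $W$ by

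$$
W'_k=\frac{m+1-k}{m+2}\,z\,W_k+\frac{k}{m+2}\,o\,W_{k-1},\qquad 0\le k\le m+1,\tag{2}
$$

where $W_{-1}=W_{m+1}=0$.

UNWIND$(P',j)$ deletes any recorded feature $j$, with pair $(z,o)$, and solves (2) for $W$ given $W'$:

- If $o\ne0$, it solves for $W_{k-1}$ in the order $k=m+1,\dots,1$.
- If $o=0$ and $z\neq0$, it solves for $W_k$ at each $k\le m$.

In both cases (2) has at most one solution. If $z=o=0$, the printed routine divides zero by zero. In the algorithm below this can happen only when an observed child has weight zero. I let UNWIND return an arbitrary real array in that case, and the results hold for every choice.

The *product* of $P$ is the set function

$$
q_P(S)=\prod_{j\in D\cap S}o_j\prod_{j\in D\setminus S}z_j .
$$

**Definition 2 (Valid path).** Take any marker $*\notin D$, order $D\cup\{*\}$ uniformly, and let $B$ be the set of features before $*$. The path $P$ is *valid* if

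$$
W_k=\mathbb E\big[q_P(B)\,\mathbf 1\{|B|=k\}\big],\qquad 0\le k\le m.\tag{3}
$$

### 3.4 Exact TLSV Algorithm

The following are Algorithms 1 and 2 of Koh (2026). I have merged two identical branches and allowed any number of children at a split.

**Algorithm 1 (TLSV-Exact).** Set $\Psi=0$, call AGGREGATE$(\mathrm{root}(\mathcal H),\emptyset,1)$, and return $\Psi$. The call AGGREGATE$(u,C,w)$ acts as follows.

1. If $u$ is a feature parent, add $w\cdot\mathrm{InnerTreeDP}(A(u),C)$ to the coordinates of $\Psi$ in $A(u)$.
2. Otherwise, let $d=|\mathrm{ch}(u)|$. For each child $c$ and each $T\subseteq\mathrm{ch}(u)\setminus\{c\}$, call AGGREGATE$(c,\,C\cup A(T),\,w\,w_T)$, where $w_T=|T|!\,(d-1-|T|)!/d!$.

**Algorithm 2 (InnerTreeDP$(G,C)$, for disjoint $G$ and $C$).** Set $\phi=0$, call VISIT$(t,\text{empty path},1)$ at the root $t$ of each tree, and return $\phi$. The call VISIT$(t,P,\rho)$ performs the first applicable step, with $j=j(t)$.

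1. If $t$ is childless, then for each $i\in D$ compute $P^-=\mathrm{UNWIND}(P,i)$ and add $\rho\,\mu_t\,(o_i-z_i)\sum_kW_k(P^-)$ to $\phi_i$.
2. If $h(t)$ is undefined or $j\notin C\cup G$, call VISIT$(a,P,\rho\,\omega_{a|t})$ for each child $a$.
3. If $j\in C$, call VISIT$(h(t),P,\rho)$.
4. Otherwise $j\in G$. If $j\in D$, read $(z_j,o_j)$ and put $P^-=\mathrm{UNWIND}(P,j)$. If not, put $(z_j,o_j)=(1,1)$ and $P^-=P$. For each child $a$, call
$$
\mathrm{VISIT}\big(a,\ \mathrm{EXTEND}(P^-,\,j,\,z_j\,\omega_{a|t},\,o_j\mathbf 1\{a=h(t)\}),\ \rho\big),
$$
omitting the call when $a\ne h(t)$ and $z_j\,\omega_{a|t}=0$.

**Proposition 1 (Exactness; Koh, 2026, Proposition 2).** *Let $v$ be the game of Section 3.1 and let $\mathcal H$ be any hierarchy. In exact arithmetic, with the routines of Section 3.3, Algorithm 1 returns $\Psi_i^{\mathcal H}(v)$ for every $i\in N$.*

Section S1 proves this in three steps. Random insertion shows that the path routines preserve validity. Induction on the decision tree identifies what each VISIT call adds, and induction on the hierarchy does the same for AGGREGATE.

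### 3.5 Monte Carlo and Hybrid Algorithms

Declare some nodes other than feature parents to be *sampled*, and fix a budget $R_u\ge1$ for each in advance. At a sampled node, replace step 2 of Algorithm 1 by $R_u$ uniform orderings of the children. For each ordering and each child $c$, call AGGREGATE$(c,C\cup A(T),w/R_u)$, where $T$ is the set of children before $c$. All draws, within and across calls, are independent.

Sampling every eligible node gives Koh's Monte Carlo algorithm. Sampling only those of high degree gives the hybrid algorithm. Denote the output by $\widehat\Psi$.

**Corollary 1 (Sampling guarantees).** *In this setting, under the assumptions of Proposition 1, let $\Lambda>0$ satisfy $\Lambda\ge2\max_S|v(S)|$.*

*(i) $\mathbb E\widehat\Psi_i=\Psi_i^{\mathcal H}(v)$ for every $i$.*

*(ii) $\sum_i\widehat\Psi_i=v(N)-v(\emptyset)$ for every realization.*

*(iii) If $i$ has no sampled ancestor, then $\widehat\Psi_i$ is exact. Otherwise, let $R$ be the budget of its sampled ancestor nearest the root. For every $\varepsilon>0$,*

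$$
\operatorname{Var}\widehat\Psi_i\le\frac{\Lambda^2}{R},\qquad
\Pr\big\{|\widehat\Psi_i-\Psi_i^{\mathcal H}(v)|>\varepsilon\big\}\le2e^{-R\varepsilon^2/(2\Lambda^2)}.
$$

The proof is in Section S2. The variance bound gives $L^2$ consistency. By the Borel–Cantelli lemma, convergence is almost sure along any budget schedule for which the tail bounds are summable for every $\varepsilon$. This recovers Proposition 3 and Corollary 1 of Koh (2026). The tail bound also covers a hybrid run with an exactly expanded root, for which that paper asserts none.

## 4 Results

### 4.1 Worked Example

Take the groups $\{1,2\}$ and $\{3\}$, and one tree whose only nonzero leaf has value $1$. The path to this leaf splits on features $1,2,1,3$. Each of its edges has weight $1/2$ and leads to the observed child. For $G=\{1,2\}$ the array evolves as follows.

| Operation | Recorded pairs | Array $W$ |
|---|---|---|
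| EXTEND feature 1 | $1:(1/2,1)$ | $(1/4,\,1/2)$ |
| EXTEND feature 2 | $1:(1/2,1)$, $2:(1/2,1)$ | $(1/12,\,1/6,\,1/3)$ |
| UNWIND feature 1 | $2:(1/2,1)$ | $(1/4,\,1/2)$ |
| EXTEND feature 1 | $1:(1/4,1)$, $2:(1/2,1)$ | $(1/24,\,1/8,\,1/3)$ |

Each row satisfies (3). In the last row, for example, the marker comes first with probability $1/3$, and the product is then $1/8$.

The leaf adds $9\rho/16$ to feature 1 and $5\rho/16$ to feature 2. Here $\rho=1/2$ in context $\emptyset$ and $\rho=1$ in context $\{3\}$. Averaging the contexts, and treating the group $\{3\}$ likewise, gives $\Psi=(27,15,18)/64$.

As a check, the admissible orders $123$, $213$, $312$, and $321$ have marginal contributions $(3,4,8)$, $(6,1,8)$, $(6,8,1)$, and $(12,2,1)$, in sixteenths. Their mean is the same vector.

### 4.2 Comparison with Earlier Arguments

The table compares Section S1 with the shortest complete proof that I can assemble from the work in Section 2.

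| Task | Earlier route | Present proof |
|---|---|---|
| Decompose the tree game | Expand over leaves and regroup each path by feature | Apply (1) once per call |
| Evaluate a leaf | Derive a factorial sum, polynomial formula, or integral | Sum (3) over $k$ |
| Justify EXTEND | Match (2) to that formula | Count gaps |
| Remove an earlier feature | Use commutativity or polynomial division | Note that (3) ignores insertion order |
| Handle the hierarchy | Establish a context–weight representation | Condition on the preceding siblings |

The earlier route passes through a closed formula, which must be linked both to the Shapley value and to the algorithm. The present proof never derives that formula, because the invariant (3) is already an expectation of the kind that defines the value.

## 5 Discussion

In this paper, I proved exactness of TLSV by interpreting its stored weights through a random ordering with a marker. The exactness statement and the algorithms are Koh's, and the path routines are those of Lundberg et al. The contribution here is the proof. When the root of the hierarchy is itself a feature parent, it is also a correctness proof for ordinary path-dependent TreeSHAP.

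The results concern the game (1) in exact arithmetic. They do not bound floating-point error, and Corollary 1 does not cover adaptive stopping.

## Supplementary Information

### S1 Proof of Proposition 1

**Lemma 1 (Insertion).** *The empty path is valid, and EXTEND preserves validity. UNWIND preserves validity unless the deleted pair is $(0,0)$.*

*Proof.* For the empty path both sides of (3) equal $1$.

A uniform ordering of $D\cup\{*,j\}$ is obtained from a uniform ordering of $D\cup\{*\}$ by inserting $j$ into one of the $m+2$ gaps, chosen uniformly. Suppose that $k$ features precede the marker before the insertion.

- The $m+1-k$ gaps after the marker leave the count at $k$ and multiply the product by $z$.
- The $k+1$ gaps before the marker raise the count to $k+1$ and multiply the product by $o$.

Hence the expectations in (3), without and with $j$, are related by (2). This proves the claim for EXTEND.

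These expectations do not depend on the order in which the features were recorded. So for any feature $j$ of a valid path, the expectations without $j$ solve the system that UNWIND solves. Unless the deleted pair is $(0,0)$, that solution is unique. ∎

**Lemma 2 (Tree calls).** *If $P$ is valid and $D\subseteq G$, then VISIT$(t,P,\rho)$ adds to $\phi$ the Shapley value of the game*

$$
\gamma(S)=\rho\,q_P(S)\,g_t(C\cup S),\qquad S\subseteq G.
$$

*Proof.* Use induction on the height of $t$.

Suppose that $t$ is childless. Features outside $D$ do not affect $\gamma$, and they receive nothing. For $i\in D$ and $i\notin S$,

$$
\Delta_i\gamma(S)=\rho\,\mu_t\,(o_i-z_i)\,q_{P^-}(S),\qquad P^-=\mathrm{UNWIND}(P,i).
$$

If $o_i=z_i$, both the Shapley value and the amount added are zero. Otherwise $P^-$ is valid by Lemma 1. A uniform ordering of $G$ induces a uniform ordering of $D$, so we may take $i$ as the marker in (3). Summing over $k$ shows that the mean of $q_{P^-}$ at the predecessors of $i$ is $\sum_kW_k(P^-)$. Thus step 1 adds the Shapley value of $i$.

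Now suppose that $t$ has children. By (1),

$$
g_t(C\cup S)=\sum_a e_a(S)\,g_a(C\cup S),
$$

where $e_a(S)=\mathbf 1\{a=h(t)\}$ if $h(t)$ is defined and $j(t)\in C\cup S$, and $e_a(S)=\omega_{a|t}$ otherwise.

Passing to child $a$ multiplies $\rho\,q_P(S)$ by exactly $e_a(S)$. In steps 2 and 3 this factor is constant in $S$ and is absorbed into $\rho$. In step 4 it is absorbed into the pair of $j(t)$. A child is omitted only when the resulting product is identically zero. Therefore $\gamma$ is the sum of the games of the recursive calls.

The paths of these calls are valid by Lemma 1. In its exceptional case, EXTEND again receives the pair $(0,0)$ and returns the zero array, which is valid because the product vanishes. The induction hypothesis and linearity finish the proof. ∎

*Proof of Proposition 1.* For $i\in A(u)$, put $B_i^u=B_i\cap A(u)$. I claim that, for $C$ disjoint from $A(u)$, the call AGGREGATE$(u,C,w)$ adds

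$$
w\,\mathbb E\,\Delta_iv(C\cup B_i^u)\tag{4}
$$

to each coordinate $i\in A(u)$. It changes no other coordinate. Use induction on the height of $u$.

If $u$ is a feature parent, then $A(u)$ is uniformly ordered. Lemma 2, applied at each tree root with the empty path and $\rho=1$, gives (4) after summing over the trees.

Otherwise, let $c$ be the child with $i\in A(c)$, and let $T$ be the random set of children before $c$. Then

$$
B_i^u=A(T)\cup B_i^c .
$$

The sets $T$ and $B_i^c$ are independent, since they depend on the orderings at different nodes. A given value of $T$ arises from $|T|!\,(d-1-|T|)!$ of the $d!$ child orders, so it has probability $w_T$. By induction, step 2 adds

$$
w\sum_Tw_T\,\mathbb E\,\Delta_iv\big(C\cup A(T)\cup B_i^c\big),
$$

which is (4) by conditioning on $T$. At the root, with $C=\emptyset$ and $w=1$, expression (4) is $\Psi_i^{\mathcal H}(v)$. ∎

### S2 Proof of Corollary 1

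(i) Repeat the last induction with expected increments. At a sampled node, each of the $R_u$ orderings produces $T$ with probability $w_T$, independently of the draws below it. The expected increment is therefore again (4).

(ii) By induction, the increments of each call sum to $w\{v(C\cup A(u))-v(C)\}$. Indeed, marginal contributions telescope along any ordering of the features of a feature parent, or of the children of another node. Each call averages over such orderings, whether exhaustively or by sampling.

(iii) If $i$ has no sampled ancestor, the proof of Proposition 1 applies to coordinate $i$ unchanged.

Otherwise, let $u$ be its sampled ancestor nearest the root. By induction, any call of weight $w$ at an ancestor of $i$ adds to coordinate $i$ a convex combination of marginal contributions, multiplied by $w$. This amount lies in $[-w\Lambda,w\Lambda]$. The calls that reach $u$ are deterministic, and their weights sum to one.

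Let $Y_r/R$ be the total added to coordinate $i$ by the $r$th orderings of these calls. Then $\widehat\Psi_i=R^{-1}\sum_{r=1}^RY_r$, where the $Y_r$ are independent and lie in $[-\Lambda,\Lambda]$. The variance bound follows.

Hoeffding's (1963) inequality states that the average of $R$ independent variables in an interval of length $\ell$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2R\varepsilon^2/\ell^2}$. Taking $\ell=2\Lambda$ and using (i) gives the tail bound. ∎
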